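\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\begin{center}
{\large\bf The Price of Late Fusion in the Multi-Layer Stochastic Blockmodel}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Communities in a multi-layer network are often found by late fusion: each layer is clustered separately, and the clusterings are combined by voting or another consensus method. We determine, up to constants in the exponent, the best error rate of all such procedures when the layers have bounded average degree and lie below the single-layer weak recovery threshold. With $N$ nodes, $M$ layers and reported clusters of size $n$, the optimal misclustering rate is $\exp(-\Theta(M/n))$, while a joint analysis achieves $\exp(-\Theta(M))$. Thus, if each layer is split into a few clusters of comparable size, late fusion needs order $N$ layers to do what a joint analysis does with a bounded number. The result covers any fixed number of communities and general connectivity matrices, and places no limit on computation. For two symmetric communities, the rate jumps from $\exp(-\Theta(M/N))$ to $\exp(-\Theta(M))$ at the Kesten--Stigum threshold. The proof rests on a new result for a single sparse blockmodel: everywhere below the information-theoretic threshold, no estimator has overlap of larger order than $N^{-1/2}$, the overlap of a random guess.

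\vspace{4mm}
\noindent
KEY WORDS: Community detection; Consensus clustering; Majority voting; Multi-layer networks; Sharp thresholds; Stochastic blockmodel.
\end{abstract}

\section{Introduction}

When several relations are recorded on the same nodes, there are three broad ways to look for their common communities. One can model the layers jointly, merge them into one graph, or cluster each layer and then reconcile the answers. The last approach, called late fusion, includes majority voting, cluster ensembles (Strehl and Ghosh 2002) and consensus clustering (Lancichinetti and Fortunato 2012). It is attractive because it reuses single-network software and never needs the layers in one place.

Paul and Chen (2015) compared the three approaches under the multi-layer stochastic blockmodel (MLSBM). Building on Zhang and Zhou (2016), they found the minimax rates for the joint model and for the merged graph. Majority voting was examined numerically, and its accuracy stayed nearly flat as layers were added. Han, Xu and Airoldi (2015) saw the same behavior in simulations with layers below the detectability limit. Paul and Chen (2020) found that more refined late fusion methods also do poorly on sparse layers.

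The theory of joint analysis has since advanced considerably; see Chen, Liu and Ma (2022), Lei, Zhang and Zhu (2024) and Gong, Huang and Li (2026). Cohen-Addad et al.\ (2024) showed that late fusion can succeed in a different, multi-view model. To our knowledge, the question raised by the simulations has remained open. Is the failure caused by the particular algorithms that were tried, or is the information already lost once a layer has been replaced by a clustering?

We show that it is lost, and we measure the loss. A sparse layer carries information of order $N$ about the communities. If the layer is below the weak recovery threshold, a clustering of it into groups of size $n$ retains only $O(N/n)$, however the clustering is computed. As a result, $M$ clustered layers are worth order $M/n$ raw layers, and we give a procedure that attains this. For the usual clusterings, $n$ is of order $N$.

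The main difficulty concerns a single layer. Below the threshold, every estimator has vanishing overlap with the truth, but small overlaps can accumulate over many layers, so we need their exact order. Mossel, Sly and Sohn (2024) proved that throughout this regime the blockmodel is contiguous to an Erd\H{o}s--R\'enyi graph and that two posterior draws are nearly orthogonal. Our problem needs control of the posterior correlation matrix in directions chosen after seeing the graph. For the Sherrington--Kirkpatrick model, the corresponding bound was conjectured by Talagrand and proved by El Alaoui and Gaitonde (2022) and by Brennecke et al.\ (2022). Covariance bounds on sparse random graphs also appear, under other hypotheses, in recent work on sampling (Efthymiou and Zampetakis 2026; arXiv:2612.35408). We prove the required bound for general sparse blockmodels up to the information-theoretic threshold, without needing to know where that threshold is.

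Section 2 defines the model and the class of procedures. Section 3 gives the results on one layer. Section 4 derives the error rates and the threshold, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Late fusion in multi-layer blockmodels}

Fix $K\geq2$, a probability vector $\alpha$ with smallest entry $\alpha_*>0$, and a finite set $\cB$ of symmetric $K\times K$ matrices with positive entries. The labels $z_1,\ldots,z_N$ are independent with law $\alpha$. Given $z$, the edges are independent, with
\[
P(A^{(m)}_{ij}=1\mid z)=B^{(m)}_{z_iz_j}/N,\qquad i<j,\quad m=1,\ldots,M,\quad B^{(m)}\in\cB .
\]
All procedures may use $\alpha$ and the $B^{(m)}$, and may be randomized. Positive constants $c,C$ depend only on $\alpha$ and $\cB$ unless other fixed parameters are in play, and $N$ is always sufficiently large.

The misclustering rate is $r(z,\hat z)=\min_\pi d_H(z,\pi\hat z)/N$, where $d_H$ is the Hamming distance and $\pi$ permutes the labels. The overlap of a score vector $v\in[-1,1]^N$ is
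\[
\ov(v,z)=\max_q\Big|\frac1N\sum_i v_i(1\{z_i=q\}-\alpha_q)\Big| .
\]
We call $B$ \emph{unrecoverable} if $\sup_vE\,\ov(v,z)\to0$, where $v$ ranges over estimators based on one layer with matrix $B$. We call $B$ \emph{subcritical} if $tB$ is unrecoverable for some $t>1$. This says that $B$ is strictly below the weak recovery threshold.

A \emph{clustering rule} is a randomized map from a graph $A$ to a vector $\sigma\in\mathbb N^N$ of cluster labels. We require it to ignore the names of the nodes: permuting the nodes of $A$ permutes $\sigma$ in the same way, in distribution. Any algorithm has this property if it is given the nodes in random order. Some such requirement is needed, since otherwise $\sigma$ could simply encode a list of edges.

Let $s_i$ be the size of the cluster containing $i$. A rule has \emph{cluster size at least $n$} if
\begin{equation}\label{size}
\frac1N\sum_iE[s_i^{-2}\mid A]\leq n^{-2}\quad\text{for every }A.
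\end{equation}
This holds in particular when every cluster has at least $n$ nodes.

A \emph{late fusion procedure} applies a clustering rule to each layer, with independent randomization, and outputs any function of $\sigma^{(1)},\ldots,\sigma^{(M)}$. The rules may differ between layers. We write $\mathcal L_n$ for the procedures whose rules all have cluster size at least $n$.

\section{Information in one clustered layer}

\subsection{Preliminaries}

Let $B$ be subcritical. Then it has \emph{equal degrees}, meaning that $d=\sum_l\alpha_lB_{ql}$ does not depend on $q$. Otherwise the indicator of being isolated would have nonvanishing overlap. For a matrix with equal degrees, write
\[
\psi(q,l)=\frac{B_{ql}}d-1=\sum_{\kappa=1}^{K-1}\lambda_\kappa\phi_\kappa(q)\phi_\kappa(l),\qquad \lambda=\max_\kappa|\lambda_\kappa|,
\]
where the $\phi_\kappa$ are centered and orthonormal in $L^2(\alpha)$. Positivity of $B$ gives $\lambda<1$. Abbe and Sandon (2018) proved that nonvanishing overlap is attainable when $d\lambda^2>1$. Hence a subcritical matrix has $d\lambda^2<1$.

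Define the posterior correlation matrix $\Gamma=\sum_\kappa\Gamma^\kappa$, where $\Gamma^\kappa_{ij}=E[\phi_\kappa(z_i)\phi_\kappa(z_j)\mid A]$. Then
\begin{equation}\label{quad}
y^T\Gamma y=\sum_q\alpha_q^{-1}E\Big[\Big(\sum_iy_i(1\{z_i=q\}-\alpha_q)\Big)^2\,\Big|\,A\Big].
\end{equation}
Sparse graphs contain a few unusually dense spots, so we measure symmetric matrices in a norm that tolerates them:
\[
\|X\|_*=\min\Big\{\Big(\frac1N\sum_i\xi_i^2\Big)^{1/2}:\ |y^TXy|\leq\sum_i\xi_iy_i^2\ \text{ for all }y\Big\}.
\]
Taking $\xi$ constant, or equal to the absolute row sums, gives
\begin{equation}\label{norm}
\|X\|_*\leq\|X\|_{op},\qquad \|X\|_*^2\leq\frac1N\sum_i\Big(\sum_j|X_{ij}|\Big)^2 .
\end{equation}

\subsection{Main results}

\begin{thm}\label{t1}
For a subcritical layer, $E\|\Gamma\|_*\leq C$. For $1\leq Q\leq N$, the expected sum of the $Q$ largest eigenvalues of $\Gamma$ is at most $CQ\log(eN/Q)$. In particular, every estimator satisfies $E\,\ov(v,z)^2\leq C/N$.
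\end{thm}

A Frobenius norm bound would not be enough here. Even the best possible one, $E\|\Gamma\|_F^2=O(N)$, bounds the overlap only by $O(N^{-1/4})$.

The next theorem turns Theorem \ref{t1} into a bound on information. Fix a node $i$, the other labels $z_{-i}$, and communities $q\neq l$. Let $g_q,g_l$ be the conditional laws of $\sigma$ when $z_i=q$ and $z_i=l$, and put $H^2=\sum_\sigma(\sqrt{g_q(\sigma)}-\sqrt{g_l(\sigma)})^2$. Mutual information is denoted by $I$.

\begin{thm}\label{t2}
Let $\sigma$ be the output of a clustering rule on a subcritical layer.

(i) If the rule has cluster size at least $n$, then $EH^2\leq C/n$ and $I(z;\sigma)\leq CN/n$.

(ii) If the rule produces at most $Q\leq N$ clusters, then $I(z;\sigma)\leq CQ\log(eN/Q)$.
\end{thm}

Thus a bisection of a subcritical layer, which takes about $N$ bits to write down, contains a bounded amount of information about the communities.

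\section{Error rates and sharp thresholds}

Our main result is the following.

\begin{thm}\label{t3}
Suppose every matrix in $\cB$ is subcritical and has distinct rows. For integers $1\leq n\leq N/6$ and $1\leq M\leq nN$,
\begin{equation}\label{rate}
c\exp(-CM/n)\ \leq\ \inf_{\hat z\in\mathcal L_n}E\,r(z,\hat z)\ \leq\ C\exp(-cM/n).
\end{equation}
The lower bound holds for all $M$ and all $n\leq N$, and every score vector produced by a procedure in $\mathcal L_n$ satisfies $E\,\ov(v,z)^2\leq CM/n$. In contrast, for $M\leq N$ the optimal risk among all estimators based on the layers themselves lies between $ce^{-CM}$ and $Ce^{-cM}$.
\end{thm}

A joint analysis is therefore consistent as soon as $M\to\infty$, while late fusion can be consistent if and only if $M/n\to\infty$. When $n$ is of order $N$, no consensus method has nonvanishing overlap with $o(N)$ layers. Finer clusterings recover part of the loss, in proportion to the number of clusters.

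Without any condition on cluster sizes, the required number of layers changes by at most a logarithmic factor.

\begin{thm}\label{t4}
Under the assumptions on $\cB$ in Theorem \ref{t3}, consider procedures with at most $Q$ clusters per layer, where $2\leq Q\leq N$. All of them satisfy
\[
E\,\ov(v,z)^2\leq C\,\frac{MQ}N\log\frac{eN}Q .
\]
If $MQ\leq N^2$, one of them satisfies $E\,r(z,\hat z)\leq C\exp(-cMQ/N)$.
\end{thm}

\subsection{A sharp threshold}

The subcritical region cannot be enlarged beyond its boundary, since above the threshold one clustered layer already gives nonvanishing overlap. For two symmetric communities we obtain the error rate on both sides.

\begin{thm}\label{t5}
Let $K=2$ and $\alpha=(1/2,1/2)$, and let every layer have $B_{11}=B_{22}=a$ and $B_{12}=b\neq a$. Let $r^*$ be the optimal risk over procedures in $\mathcal L_{\lfloor N/6\rfloor}$ with at most two clusters per layer.

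(i) If $(a-b)^2<2(a+b)$, then $ce^{-CM/N}\leq r^*\leq Ce^{-cM/N}$ for $M\leq N^2$.

(ii) If $(a-b)^2>2(a+b)$, then $ce^{-CM}\leq r^*\leq Ce^{-cM}$ for $M\leq N$.
\end{thm}

In case (ii) the upper bound is attained by a vote among centered and aligned clusterings. Above the threshold, voting can thus come within a constant factor of the joint exponent. Below it, every way of combining the clusterings loses a factor of order $N$.

\section{Discussion}

Theorem \ref{t3} supplies the rate for the third approach considered by Paul and Chen (2015). It shows that on weak layers the poor performance of voting cannot be repaired by better algorithms or better label alignment. The layers must share something finer than a coarse partition.

Our results assume a fixed number of communities and bounded average degrees. They do not identify the constants in the exponent, cover the critical point, or settle the logarithm in Theorem \ref{t4}. The clustering rule behind the upper bound in (\ref{rate}) is elementary, but its fusion step uses exhaustive search and known parameters.

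\bigskip
\begin{center}APPENDIX\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\cT_\delta$ be the set of $z$ whose community proportions are within $\delta$ of $\alpha$, so that $P(z\notin\cT_\delta)\leq Ce^{-c\delta^2N}$. For a graph, $|\cdot|$ is its number of edges.

We use the following standard inequality. Let $F$ be a function of independent Bernoulli variables that changes by a bounded amount when one variable is flipped. Suppose $F$ can be evaluated by revealing variables adaptively, and the means of the revealed variables always sum to at most $\Sigma$. The Doob martingale increments are centered Bernoulli variables times bounded predictable factors, so
\begin{equation}\label{conc}
\log Ee^{s(F-EF)}\leq Cs^2\Sigma,\qquad |s|\leq1.
\end{equation}

\section*{Proofs of single-layer results}

We may assume $\lambda>0$, since otherwise $A$ is independent of $z$. Let $P_\rho$ be the model with matrix $B_\rho=d(1+\rho\psi)$. Thus $P=P_1$, and $P_0$ is the Erd\H{o}s--R\'enyi law with $p=d/N$. The norm $\|\cdot\|_k$ is that of $L^k(P_0)$. For a pair $e=\{i,j\}$ and a set of pairs $F$, put
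\[
x_e=\frac{A_e-p}{1-p},\qquad x_F=\prod_{e\in F}x_e,\qquad \psi_e=\psi(z_i,z_j).
\]
Then $|x_e|\leq1$, $E_0x_e=0$, $E_0|x_e|=2p$ and $\nu:=E_0x_e^2=p/(1-p)$. The likelihood ratio of the graph is
\[
L_\rho=E_z\prod_e(1+\rho x_e\psi_e),
\]
where $E_z$ is expectation under the prior. We write $L=L_1$, and $\langle\cdot\rangle$ for expectation over independent posterior draws. With $R_{\kappa\kappa'}=N^{-1}\sum_i\phi_\kappa(z_i)\phi_{\kappa'}(z_i')$, define
\begin{equation}\label{R}
\cR(z,z')=\frac1{N^2}\sum_{i,j}\psi(z_i,z_j)\psi(z_i',z_j')=\sum_{\kappa,\kappa'}\lambda_\kappa\lambda_{\kappa'}R_{\kappa\kappa'}^2\leq\lambda^2\|R\|_F^2 .
\end{equation}

The proof of Theorem \ref{t1} has three parts. Lemmas \ref{l1} and \ref{l2} bound a moment of $L$ of order greater than one. Lemmas \ref{l3} and \ref{l4} bound matrices of self-avoiding paths. Lemma \ref{l5} approximates $\Gamma$ by those matrices.

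\subsection*{A moment of the likelihood ratio}

The first lemma uses the familiar device of graph splitting. It needs equal degrees but not subcriticality.

\begin{lem}\label{l1}
For $\tau>0$ and $t>1$ there is $\delta>0$ with the following property. Suppose that, for a layer with matrix $B$, a posterior draw $z'$ satisfies $P(\cR(z,z')\geq\tau)\geq e^{-\delta N}$. Then some estimator $\tilde z$, based on a layer with matrix $tB$, satisfies
\[
P(\cR(z,\tilde z)\geq\tau/4\mid z)\geq1-e^{-\delta N}\quad\text{for all }z\in\cT_\delta.
\]
\end{lem}

\begin{proof}
Let $F_\tau(z,A)\leq0$ be the logarithm of the posterior mass of $\{z':\cR(z,z')\geq\tau\}$. When this set is nonempty, flipping one edge changes $F_\tau$ by at most $C$, because $B$ is positive.

Take $\eta$ small, and $\delta$ much smaller than $\eta^2$. Some $z^0\in\cT_\eta$ has $E[e^{F_\tau}\mid z^0]\geq e^{-2\delta N}$. By (\ref{conc}), this forces $E[F_\tau\mid z^0]\geq-2\eta N$.

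After a permutation of the nodes, any $z\in\cT_\eta$ differs from $z^0$ in at most $C\eta N$ places. Hence $F_{\tau/2}(z,\cdot)\geq F_\tau(z^0,\cdot)$, and the two graphs can be coupled to differ in at most $C\eta N$ edges on average. By (\ref{conc}) again, $F_{\tau/2}(z,A)\geq-C\eta N$ except with probability $e^{-c\eta^2N}$. On this event, a list of $\lceil e^{(C+1)\eta N}\rceil$ posterior draws contains some $z'$ with $\cR(z,z')\geq\tau/2$, except with exponentially small probability.

Given a layer with matrix $tB$, put each edge in $A$ with probability $1/t$ and in $A'$ otherwise. Then $A$ has matrix $B$. Form the list from $A$, and let $\tilde z$ maximize over it the score
\[
\frac1N\sum_{i<j}\big(A'_{ij}-(t-1)p\big)\psi(z_i',z_j').
\]
Given $z$, $A$ and the list, each score is a sum of independent terms with mean $(t-1)d\,\cR(z,z')/2+O((N+|A|)/N^2)$. By (\ref{conc}), it deviates by more than $(t-1)d\tau/20$ with probability at most $e^{-c'N}$, where $c'$ does not depend on $\eta$. Also $|A|\leq CN$ except with exponentially small probability. For small $\eta$, a union bound over the list completes the proof.
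\end{proof}

From here to the end of the proof of Theorem \ref{t2}, $B$ is subcritical. Fix $\bar d>\max(1,d)$ with $\bar d\lambda^2<1$.

\begin{lem}\label{l2}
There are $\epsilon_0\in(0,1)$ and $\rho_1>1$, with $d\rho_1^2<\bar d$ and $B_{\rho_1}$ positive, such that $\|L_\rho\|_{1+\epsilon_0}\leq C$ for $0\leq\rho\leq\rho_1$.
\end{lem}

\begin{proof}
We first prove, for some $\rho_1>1$, that
\begin{equation}\label{expR}
E_\rho\langle e^{cN\cR}\rangle\leq C,\qquad 0\leq\rho\leq\rho_1 .
\end{equation}
Two posterior draws have the same joint law as the truth and one draw. Fix $\rho_2>1$ with $d\rho_2^2<\bar d$ and $B_{\rho_2}$ positive.

For independent prior draws, $R$ is an average of bounded, centered, independent vectors with identity covariance. Bernstein's inequality on a fine net of the unit sphere, together with (\ref{R}) and $\bar d\lambda^2<1$, gives $\tau>0$ such that $P_{z,z'}(N\cR\geq j)\leq Ce^{-\bar dj/2}$ for $0\leq j\leq\tau N$.

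Let $\chi_j$ be the indicator of $j\leq N\cR<j+1$. For $\rho\leq\rho_2$ and $0\leq j\leq\tau N$,
\[
(E_\rho\langle\chi_j\rangle)^2\leq E_0[L_\rho^2\langle\chi_j\rangle]
=E_{z,z'}\Big[\chi_j\prod_e(1+\nu\rho^2\psi_e\psi_e')\Big]\leq Ce^{-(\bar d-d\rho_2^2)j/2}.
\]
As $\cR$ is bounded, (\ref{expR}) follows once we show that $P_\rho(\cR\geq\tau)\leq e^{-cN}$ uniformly in $\rho\leq\rho_1$.

For $\rho=0$ this was just proved. Let $0<\rho\leq1$, and let $tB$ be unrecoverable with $t>1$. Then $tB_\rho$ is also unrecoverable, since it arises from $tB$ by resampling each pair from Bernoulli$(tp)$ with probability $1-\rho$. Apply Lemma \ref{l1} to $B_\rho$. If its hypothesis held for infinitely many $N$, then by (\ref{R}) some $\phi_\kappa(\tilde z)/\|\phi_\kappa\|_\infty$ would have nonvanishing overlap. So the exponential bound holds for each fixed $\rho\in[0,1]$.

The laws of $(z,A,z')$ at $\rho,\rho'\leq\rho_2$ have density ratio at most $\exp\{C|\rho-\rho'|(N+|A|)\}$. By Cauchy--Schwarz, the exponential bound extends to a neighborhood of each $\rho\in[0,1]$. Compactness gives $\rho_1$ and proves (\ref{expR}).

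Next we let the exponent vary with $\rho$, as in Gross (1975). Put $\Lambda(\rho,\epsilon)=\log E_0L_\rho^{1+\epsilon}\geq0$ for $0<\epsilon\leq1$. Let $\tilde P$ have density $e^{-\Lambda}L_\rho^\epsilon$ with respect to $P_\rho$. If $E_e$ averages over $A_e$ under $P_0$, then $\rho\,\partial_\rho L_\rho=\sum_e(L_\rho-E_eL_\rho)$. Consequently
\[
\rho\,\partial_\rho\Lambda=(1+\epsilon)p\sum_e\tilde E\big[(1-A_e)\,m_e\{(1+m_e)^\epsilon-1\}\big],
\]
where $1+m_e$ is the factor by which $L_\rho$ changes when $e$ is added. This factor is bounded above and away from zero, and $m_e=\rho\langle\psi_e\rangle+O(\rho/N)$. Since $\sum_e\langle\psi_e\rangle^2\leq N^2\langle\cR\rangle$, we get
\[
\partial_\rho\Lambda\leq C\epsilon\,(N\tilde E\langle\cR\rangle+1).
\]
The variational formula for relative entropy, Jensen's inequality and (\ref{expR}) give
\[
cN\tilde E\langle\cR\rangle\leq KL(\tilde P\,\|\,P_\rho)+C=\epsilon\,\partial_\epsilon\Lambda-\Lambda+C.
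\]
Thus $\partial_\rho\Lambda\leq C_1\epsilon^2\partial_\epsilon\Lambda+C$. Along the curve $\epsilon=1/(1+C_1\rho)$, the function $\Lambda$ starts at zero and has derivative at most $C$. Take $\epsilon_0=1/(1+C_1\rho_1)$.
\end{proof}

\subsection*{Self-avoiding paths}

All paths below are self-avoiding. Let $D=\lceil\log^2N\rceil$, and let $(\Pi_\ell)_{ij}=\sum_\gamma x_\gamma$, summed over paths of length $\ell$ from $i$ to $j$ in the complete graph. Such matrices were used for recovery by Massouli\'e (2014).

\begin{lem}\label{l3}
For $1\leq\ell\leq D$ and even $k\leq\log N$, $E_0\tr\Pi_\ell^k\leq2N(2k\ell^2\bar d^{\ell/2})^k$.
\end{lem}

\begin{proof}
A term of the trace is a closed walk made of $k$ paths, starting at $i_1,\ldots,i_k$. Let $U$ be their union and $g$ its cycle rank, so that $U$ has $|U|+1-g\leq k\ell$ vertices. The expectation vanishes unless each edge is repeated. In that case $|U|\leq k\ell/2$, and the expectation is at most $\nu^{|U|}$ in absolute value. Each isomorphism type of walk therefore contributes at most $N^{1-g}\bar d^{k\ell/2}$.

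To count types, start from $i_1$ and join $i_2,\ldots,i_k$ in turn to the current tree by shortest paths in $U$. Each step has at most $(\ell+1)k\ell$ choices of length and attachment point.

Vertices outside this tree have degree at least two. So we can complete $U$ by repeatedly leaving the current graph along an unused edge and walking until we meet a vertex already seen. There are $g$ such walks, each with at most $(k\ell)^3$ choices of start, length and end.

Finally, $U$ has at most $2^g$ paths with given endpoints, because their edge sets lie in one coset of the cycle space. The total is at most
\[
N(2k\ell^2\bar d^{\ell/2})^k\sum_{g\geq0}\big(2^k(k\ell)^3/N\big)^g,
\]
and the series is at most two.
\end{proof}

To remove the factor $k$, we discard vertices with unusually large neighborhoods. A related truncation appears in Banks, Mohanty and Raghavendra (2021).

\begin{lem}\label{l4}
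For each fixed even $k_0$ and all $1\leq\ell\leq D$, $\big\|\,\|\Pi_\ell\|_*\big\|_{k_0}\leq C\ell^8\bar d^{\ell/2}$.
\end{lem}

\begin{proof}
For $\ell\geq(\log N)^{1/3}$, apply Lemma \ref{l3} with $k$ close to $\log N$.

Let $w_i=\sum_\gamma|x_\gamma|$, summed over paths of length $\ell$ from $i$. Expand $w_i^k$ and build the $k$ paths one step at a time. A step has at most $2k$ choices among pairs already used, and new pairs have total weight at most $2d$. Hence
\begin{equation}\label{rows}
E_0w_i^k\leq(2k+2d)^{k\ell}.
\end{equation}
With (\ref{norm}), this handles bounded $\ell$. It remains to treat $\ell_0\leq\ell\leq(\log N)^{1/3}$, for a large constant $\ell_0$.

\emph{Step 1: heavy vertices.} Fix a graph $U$ on a set $V$ of at most $\log^2N$ vertices, and let $G'$ be $A$ with the pairs in $U$ removed. Call $v\in V$ \emph{heavy} if, in $G'$, either another vertex of $V$ is within distance $\ell$ of $v$, or the ball of some radius $j\leq\ell$ around $v$ has more than $\ell^2\bar d^j$ vertices. We claim that
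\begin{equation}\label{heavy}
P_0(f\text{ given vertices are all heavy})\leq e^{-c\ell^2f}.
\end{equation}

Run breadth-first searches to depth $\ell$ from these vertices in turn, never querying a pair twice. Abort a search when it exceeds the size limit, or finds an edge to another vertex of $V$ or to a vertex reached by an earlier search. Given the past, finding such an edge has probability at most $N^{-1+o(1)}$.

Each search is dominated by a branching process $(Z_j)$ with Bin$(N,p)$ offspring. The moment generating functions of $\sum_{j\leq h}Z_j\bar d^{-j}$ satisfy
\[
\varphi_{h+1}(s)\leq\exp\{s+d(\varphi_h(s/\bar d)-1)\}.
\]
As $d<\bar d$, induction gives $\varphi_h(s)\leq1+Cs$ for small $s\geq0$, uniformly in $h$. So each search is aborted with conditional probability at most $Ce^{-c\ell^2}$.

A heavy vertex either has its own search aborted or is the vertex at which an earlier search was aborted. At least $f/2$ searches must therefore be aborted, which proves (\ref{heavy}).

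\emph{Step 2: truncation.} Call a vertex \emph{good} in a graph if its ball of radius $j$ has at most $\ell^4\bar d^j$ vertices for every $j\leq\ell$. For $e\in U$, let $V_e$ be the set of vertices within distance $2\ell$ of $e$ in $U$. Call $e$ \emph{quiet} if $V_e$ has at most $\ell^2$ vertices and none is heavy. This event depends only on $G'$.

Suppose $e$ is quiet. A path of length at most $\ell$ in $G'\cup U$ that leaves $U$ at a vertex of $V_e$ cannot return to $V$. Hence any $v\in V$ within distance $\ell$ of $e$ in $G'\cup U$ is within that distance in $U$. Its ball of radius $j\leq\ell$ is covered by the $G'$-balls of radius $j$ around $V_e$, so $v$ is good in $G'\cup U$. Consequently the indicator $\chi_V$ that all of $V$ is good in $A$ does not depend on $A_e$.

Write $\Pi_\ell=\Pi'+\Pi''$, where $\Pi'$ keeps the paths whose vertices are all good in $A$. Let $w_i''\leq w_i$ be the $i$th absolute row sum of $\Pi''$. Taking $U$ to be a single path gives $E_0w_i''\leq(2d)^\ell(\ell+1)e^{-c\ell^2}$. By (\ref{rows}),
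\[
E_0(w_i'')^{k_0}\leq(E_0w_i''\cdot E_0w_i^{2k_0-1})^{1/2}\leq C.
\]
So $\Pi''$ satisfies the required bound, by (\ref{norm}).

\emph{Step 3: one term of the trace.} We bound $E_0\tr(\Pi')^k$ for $k=2\lfloor(\log N)/6\rfloor$. Consider a closed walk of $k$ paths, with union $U$, vertex set $V$ and cycle rank $g$. Let $U_1$ be the set of edges used once.

A closed walk crosses each bridge an even number of times, so $U_1$ lies in the $2$-core of $U$. The core consists of at most $3g$ chains, possibly closed, whose interior vertices have degree two in the core. Choose edges of $U_1$ greedily along the chains, keeping away from their ends. This gives at least $|U_1|/(6\ell)-3g$ edges with disjoint sets $V_e$. At most $k/\ell$ of these sets have more than $\ell^2$ vertices.

If no edge of $U_1$ is quiet, each remaining set contains a heavy vertex. We may assume $\ell^2e^{-c\ell^2}\leq(2\bar d)^{-6\ell}$, so (\ref{heavy}) gives
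\[
P_0(\text{no edge of }U_1\text{ is quiet})\leq(2\bar d)^{-|U_1|}C^{\ell g+k}.
\]

Condition on $G'$ and on the set $X$ of repeated edges that are absent from $A$. A repeated edge contributes a factor at most $\nu$ if present and at most $\nu^2$ if absent. The conditional expectation of $\chi_Vx_{U_1}$ is at most $(2p)^{|U_1|}$ in absolute value. It vanishes if some edge of $U_1$ is quiet. It also vanishes unless
\begin{equation}\label{good}
\text{every vertex is good in }U\setminus(U_1\cup X).
\end{equation}
With $h=g+|X|$, each isomorphism type of the pair (walk, $X$) thus contributes at most
\begin{equation}\label{type}
N^{1-h}\,\bar d^{\,|U|-|U_1|}\,C^{\ell h+k}.
\end{equation}

\emph{Step 4: counting types.} Mark $i_1$ and the endpoints of $X$, and repeatedly delete unmarked leaves of $U$. The remaining graph $U_0$ contains $U_1\cup X$, and the rest of $U$ is a forest hanging from $U_0$. The construction in Lemma \ref{l3} gives at most $(k\ell)^{Ch}$ types for $(U_0,i_1,X)$.

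In $U_0$ we have $\sum_v(\deg v-2)_+\leq2h+1$. By specifying an exit at each vertex of degree at least three, we see that at most $C\ell9^h$ paths of length at most $\ell$ start from a given vertex of $U_0$.

The $j$th path of the walk climbs $a_j$ steps toward $U_0$, moves within $U_0$, descends $b_j$ forest edges already used, and then descends $c_j$ new ones. Any of these stages may be empty. By (\ref{good}), the descent along used edges has at most $\ell^4\bar d^{b_j}$ choices.

Let $n_0$ be the total number of steps in $U_0$. The walk is closed, so $k\ell=n_0+2\sum_j(b_j+c_j)$, and
\[
|U|-|U_1|\leq n_0/2+\sum_jc_j=k\ell/2-\sum_jb_j .
\]
The resulting factors $\bar d^{-b_j}$ in (\ref{type}) cancel the factors $\bar d^{b_j}$ in the count. Each path then contributes at most $C\ell^89^h$, and
\[
E_0\tr(\Pi')^k\leq N(C\ell^8\bar d^{\ell/2})^k\sum_{h\geq0}\big(9^kC^\ell(k\ell)^C/N\big)^h\leq2N(C\ell^8\bar d^{\ell/2})^k.
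\]
Take $k$th roots and use (\ref{norm}).
\end{proof}

The next lemma is modeled on the path expansion of Brennecke et al.\ (2022). They discard large graphs by a second moment bound, which is not available here. We use Lemma \ref{l2} instead, with a smoothing argument due to Mendel and Naor (2014).

\begin{lem}\label{l5}
Let $\Pi=\sum_{\ell=1}^D\lambda_\kappa^\ell\Pi_\ell$. Then $E\|\Gamma^\kappa-\mathrm{diag}(\Gamma^\kappa)-\Pi\|_F\leq C$.
\end{lem}

\begin{proof}
Fix $i\neq j$, and put
\[
t(F)=E_z\prod_{e\in F}\psi_e,\qquad t'(F)=E_z\,\phi_\kappa(z_i)\phi_\kappa(z_j)\prod_{e\in F}\psi_e .
\]
Then $L_\rho=\sum_F\rho^{|F|}t(F)x_F$. The function $Z_\rho=\sum_F\rho^{|F|}t'(F)x_F$ satisfies $|Z_\rho|\leq CL_\rho$ for $\rho\leq\rho_1$, and $Z:=Z_1=L\Gamma^\kappa_{ij}$. Superscripts $\leq D$ and $>D$ restrict these sums by $|F|$.

\emph{Step 1: small graphs.} Call a graph \emph{admissible} if no vertex other than $i,j$ has degree one. Both coefficients vanish on all other graphs. Call $i$, $j$ and the vertices of degree at least three \emph{branch vertices}. An admissible graph splits uniquely into $s$ chains between branch vertices, possibly closed, and $o$ cycles without branch vertices. Integrating out the interior labels gives
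\[
|t(F)|,\ |t'(F)|\leq C^{1+s+o}\lambda^{|F|}.
\]

Let $b$ count the branch vertices other than $i,j$, and put $f=s-b$. Since $2s\geq3b$, we have $b\leq2f$ and $s\leq3f$. For any constant $C_0$ and $f_0\in\{0,2\}$,
\begin{equation}\label{count}
\sum_{\substack{U\text{ admissible}\\|U|\leq4D,\ f\geq f_0}}C_0^{s+o}\Big(\frac{\bar d\lambda^2}N\Big)^{|U|}
\leq C\sum_{f=f_0}^{4D}\frac{(2f+1)\{C(2f+2)^2\}^{3f}}{N^f}\leq\frac C{N^{f_0}} .
\end{equation}
Indeed, the branch vertices have at most $N^b$ choices. Each chain has at most $(b+2)^2$ choices of ends, and total weight at most $C/N$ because $\bar d\lambda^2<1$. The cycles contribute a bounded factor.

By orthogonality and (\ref{count}), the parts of $L_{\rho_1}$ and $Z_{\rho_1}$ of degree at most $2D$ are bounded in $L^2$. With Lemma \ref{l2}, $L_{\rho_1}^{>D}$ and $Z_{\rho_1}^{>D}$ are bounded in $L^{1+\epsilon_0}$.

\emph{Step 2: large graphs.} Define $T_ux_F=u^{|F|}x_F$. The operators $T_{e^{-w}}$, $w\geq0$, form a symmetric Markov semigroup. Any such semigroup extends to contractions on complex $L^{1+\epsilon_0}$ in a sector $|\arg w|<\vartheta$, where $\vartheta>0$ depends only on $\epsilon_0$ (Stein 1970; Liskevich and Perelmuter 1995).

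The image of this sector under $w\mapsto e^{-w}$, together with $0$, is a connected open set $\Omega$. It contains $(0,1)$ and a disc $|u|\leq2u_0$. Let $Y$ have only terms of degree above $D$, with $\|Y\|_{1+\epsilon_0}\leq1$, and let $Y'$ lie in the dual unit ball. The polynomial $u\mapsto E_0[Y'T_uY]$ is bounded by one on $\Omega$ and vanishes to order $D$ at zero. It is therefore bounded by $2^{-D}$ on $|u|\leq u_0$.

The three-circles theorem, applied along a fixed chain of discs in $\Omega$, bounds it by $e^{-cD}$ at $u=1/\rho_1$. Since $T_{1/\rho_1}$ maps $L_{\rho_1}$ to $L$ and $Z_{\rho_1}$ to $Z$, we conclude that
\begin{equation}\label{tail}
\|L^{>D}\|_{1+\epsilon_0}+\|Z^{>D}\|_{1+\epsilon_0}\leq Ce^{-cD}.
\end{equation}

\emph{Step 3: cancellation.} If $F$ is the vertex-disjoint union of an $i$--$j$ path $\gamma$ and a graph $F'$, then $t'(F)=\lambda_\kappa^{|\gamma|}t(F')$. So three kinds of terms remain in $Z^{\leq D}-L^{\leq D}\Pi_{ij}$:

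(a) graphs $F$ in which $i,j$ are not isolated and no component is an $i$--$j$ path;

(b) pairs $(F',\gamma)$ that share a vertex, where $F'$ has no vertex of degree one;

(c) vertex-disjoint pairs $(F',\gamma)$ with $D<|F'|+|\gamma|\leq2D$.

\noindent By Step 1, the sum of the terms (c) has $L^2$ norm at most $C\rho_1^{-D}$.

Expand the square of the sum of (a) and (b). Each product involves at most four graphs. Their union $U$ is admissible, and each of them is a union of chains and cycles of $U$. Thus at most $C16^{s+o}$ products give the same $U$. A product has expectation zero unless all its edges are repeated, and then it is at most $C^{1+s+o}(\nu\lambda^2)^{|U|}$ in absolute value.

Moreover $f(U)\geq2$. Otherwise the inequality $2s\geq3b+\deg i+\deg j$ would force the component of $i$ in $U$ to be an $i$--$j$ path, which is incompatible with both (a) and (b). Hence (\ref{count}) gives $\|Z^{\leq D}-L^{\leq D}\Pi_{ij}\|_2\leq C/N$.

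Finally,
\[
L(\Gamma^\kappa_{ij}-\Pi_{ij})=(Z^{\leq D}-L^{\leq D}\Pi_{ij})+Z^{>D}-L^{>D}\Pi_{ij}.
\]
By (\ref{tail}), Lemma \ref{l3} and H\"older's inequality, the last two terms are $O(N^{-2})$ in $L^1(P_0)$. Take the Frobenius norm and use $E[\,\cdot\,]=E_0[L\,\cdot\,]$.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}}

The diagonal of $\Gamma^\kappa$ is bounded, so by Lemma \ref{l5} it suffices to treat $\Pi$. Fix an even $k_0\geq1+1/\epsilon_0$. By Lemma \ref{l2} and H\"older's inequality, $E|Y|\leq C\|Y\|_{k_0}$ for any function $Y$ of the graph. Lemma \ref{l4} now gives
\[
E\|\Pi\|_*\leq C\sum_\ell\ell^8(\bar d\lambda^2)^{\ell/2}\leq C.
\]

For even $k$, the sum of the $Q$ largest eigenvalues of $\Pi$ is at most $Q^{1-1/k}(\tr\Pi^k)^{1/k}$. For $k_0\leq k\leq\log N$, Lemma \ref{l3} and the triangle inequality bound its expectation by $CQk(N/Q)^{1/k}$. Take the largest even $k\leq\max\{k_0,\log(N/Q)\}$.

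The overlap bound follows from (\ref{quad}), since $v^T\Gamma v\leq N\|\Gamma\|_*$ for $v\in[-1,1]^N$. \qed

\subsection*{Proof of Theorem \ref{t2}}

For a cluster $S$, let $S_q=\{i\in S:z_i=q\}$. We use two facts. Given $A$, the vectors $z$ and $\sigma$ are independent. Also, their joint law is invariant under permutations of the nodes.

(i) Define
\[
\Lambda_i=\prod_{j\neq i}\frac{1+x_{ij}\psi(l,z_j)}{1+x_{ij}\psi(q,z_j)},\qquad
u_i=1\{z_i=q\}\Lambda_i-\frac{\alpha_q}{\alpha_l}1\{z_i=l\}.
\]
Bayes' rule gives $E[u_i\mid A,z_{-i}]=0$. We have $|u_j|\leq C^{1+\deg j}$, and for $i\neq j$ a change in $z_i$ changes $u_j$ by at most $C^{1+\deg j}|x_{ij}|$. So $\Xi=E[uu^T\mid A]$ satisfies
\[
|\Xi_{ij}|\leq C^{1+\deg i+\deg j}|x_{ij}|\quad(i\neq j),\qquad \Xi_{ii}\leq C^{1+\deg i}.
\]
Given $z$, the edges are independent, the degrees have bounded exponential moments of every fixed order, and $|x_{ij}|$ has mean $O(1/N)$. The absolute row sums of $\Xi$ therefore have bounded second moments. By (\ref{norm}), $E\|\Xi\|_*\leq C$.

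On $\{z_i=q\}$, the ratio $\theta_i=g_l(\sigma)/g_q(\sigma)$ equals $E[\Lambda_i\mid z,\sigma]$. By permutation invariance, it is the same for all $i\in S_q$. Hence
\[
\theta_i-1=\frac{E[Y_S\mid z,\sigma]}{|S_q|},\qquad
Y_S=\sum_{j\in S_q}(\Lambda_j-1)=\sum_{j\in S}u_j+\frac{\alpha_q}{\alpha_l}|S_l|-|S_q| .
\]
Use this identity when $|S_q|\geq\alpha_q|S|/2$, and use $(1-\theta_i)_+\leq1$ otherwise. In both cases,
\[
\sum_{i\in S_q}(1-\theta_i)_+^2\leq\frac C{|S|}\Big\{E[Y_S^2\mid z,\sigma]+(|S_q|-\alpha_q|S|)^2\Big\}.
\]
Let $\xi$ attain $\|\Gamma+\Xi\|_*$. Summing over clusters and using (\ref{quad}), we obtain
\[
E\sum_{i:z_i=q}(1-\theta_i)_+^2\leq CE\sum_S\frac{1_S^T(\Gamma+\Xi)1_S}{|S|}\leq CE\sum_i\frac{\xi_i}{s_i}\leq\frac{CN}n .
\]
The last step uses Cauchy--Schwarz, (\ref{size}) and Theorem \ref{t1}.

The left side is at least $N\alpha_qE\sum_\sigma(\sqrt{g_q}-\sqrt{g_l})_+^2$. Exchanging $q$ and $l$ and adding gives $EH^2\leq C/n$.

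Bounding relative entropy by the $\chi^2$ divergence from $\sum_q\alpha_qg_q$ gives $I(z_i;\sigma\mid z_{-i})\leq C\max_{q,l}EH^2$. The labels are independent, so $I(z;\sigma)\leq\sum_iI(z_i;\sigma\mid z_{-i})\leq CN/n$.

(ii) Given $\sigma$, all rearrangements of $z$ within clusters are equally likely. So $P(z\mid\sigma)/P(z)\leq\prod_Sp_S^{-1}$, where $p_S$ is the Multinomial$(|S|,\alpha)$ probability of $(|S_1|,\ldots,|S_K|)$. The method of types gives
\[
-\log p_S\leq K\log(|S|+1)+\sum_q\frac{(|S_q|-\alpha_q|S|)^2}{\alpha_q|S|}.
\]
Therefore
\[
I(z;\sigma)\leq KQ\log(1+N/Q)+E\sum_S\frac{1_S^T\Gamma1_S}{|S|}.
\]
The vectors $1_S/\sqrt{|S|}$ are orthonormal and $\Gamma$ is positive semidefinite, so Theorem \ref{t1} bounds the last term. \qed

\section*{Proofs of rate and threshold results}

We will use the elementary bound
\begin{equation}\label{bin}
E\big(1+\mathrm{Bin}(k-1,\theta)\big)^{-2}\leq2/(k\theta)^2 .
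\end{equation}

\begin{lem}\label{l6}
Suppose every matrix in $\cB$ has equal degrees and distinct rows. For each integer $1\leq J\leq N/2$, some late fusion procedure with at most $2J$ clusters per layer satisfies
\[
E\,r(z,\hat z)\leq Ce^{-cMJ/N}+Ce^{-cN}.
\]
It belongs to $\mathcal L_n$ for every positive integer $n\leq N/(6J)$.
\end{lem}

\begin{proof}
Using only the layers with the most frequent matrix, we may assume that all layers have matrix $B$.

\emph{The procedure.} In each layer, let each isolated edge form a unit of two nodes, and let every other node form a unit by itself. Split the units at random into $J$ groups whose numbers of units differ by at most one. Give each unit an independent fair sign. The label of a node is its group and its sign. There are at least $N/2$ units, so (\ref{bin}) proves the claim about $\mathcal L_n$. Each group has at most $g=4N/J$ nodes.

Let $W_{ij}$ be the product of the signs of $i$ and $j$ if they share a group, and zero otherwise. Given the graph and the groups, its mean is the indicator that $ij$ is an isolated edge. With $\beta=de^{-2d}/N$, it follows that for $z\in\cT_\delta$,
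\[
E[W_{ij}\mid z]=\beta\{1+\psi(z_i,z_j)+O(\delta)\}.
\]
Let $\hat z$ minimize $\sum_m\sum_{i<j}\{W^{(m)}_{ij}-\beta-\beta\psi(z_i',z_j')\}^2$ over $z'$.

\emph{Separation.} Condition on $z\in\cT_\delta$, with $\delta$ a small constant. For a candidate $z'$, let $\Delta_{ij}=\psi(z_i',z_j')-\psi(z_i,z_j)$. Let $h$ be the minimum of $d_H(z',\pi z)$ over label permutations $\pi$ that preserve $\psi$. Then $\Delta$ vanishes outside the pairs that meet some set $T$ of $h$ nodes. We claim that $\sum_{i<j}\Delta_{ij}^2\geq cNh$.

Let $\pi(q)$ be the most frequent value of $z'$ in community $q$. If $\psi(\pi q,\pi l)\neq\psi(q,l)$ for some $q,l$, then $\Delta$ has at least $cN^2$ nonzero entries. Otherwise $\pi$ is a permutation preserving $\psi$, because the rows are distinct. For the same reason, each $i$ with $z_i'\neq\pi(z_i)$ then has at least $cN$ nonzero entries in its row. The nonzero entries are bounded away from zero, so the claim follows.

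\emph{Concentration.} If $z'$ fits at least as well as $z$, then for small $\delta$,
\begin{equation}\label{beat}
\sum_m\sum_{i<j}(W^{(m)}_{ij}-EW^{(m)}_{ij})\Delta_{ij}\geq\frac{M\beta}4\sum_{i<j}\Delta_{ij}^2\geq cMh.
\end{equation}
For one layer, write $\sum_{i<j}W_{ij}\Delta_{ij}=X+Y$, where $X$ is the sum of $\Delta$ over isolated edges. Flipping an edge changes $X$ by at most $C$. To evaluate $X$, reveal the pairs meeting $T$, and then the pairs meeting the neighbors of the degree-one nodes of $T$. So (\ref{conc}) applies with $\Sigma=Ch$.

Given the graph and the groups, $Y$ is a quadratic form in independent signs, with zero diagonal. Its matrix has operator norm at most $Cg$ and squared Frobenius norm at most $Chg$. The Hanson--Wright inequality (Rudelson and Vershynin 2013) bounds its conditional log moment generating function by $Cs^2hg$ for $|s|\leq c/g$.

A Chernoff bound now shows that (\ref{beat}) has probability at most $e^{-\tau h}$, where $\tau=cM/g$. There are at most $K!(eKN/h)^h$ candidates at distance $h$. For $h\geq e^2KNe^{-\tau/2}$, their total probability is at most $K!e^{-h-\tau h/2}$. Summing over $h$ gives $E[r\mid z]\leq Ce^{-\tau/2}$. Add $P(z\notin\cT_\delta)$ to finish.
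\end{proof}

\subsection*{Proofs of Theorems \ref{t3} and \ref{t4}}

\subsubsection*{Upper bounds}

Apply Lemma \ref{l6} with $J=\lfloor N/(6n)\rfloor$ and with $J=\lfloor Q/2\rfloor$. The case $n=1$ also gives the upper bound for joint analysis.

\subsubsection*{Lower bounds}

The clusterings are independent given $z$, so $I(z;\sigma^{(1)},\ldots,\sigma^{(M)})\leq\sum_mI(z;\sigma^{(m)})$. For fixed $v$, Hoeffding's inequality gives $E\exp\{cN\ov(v,z)^2\}\leq C$. By the variational formula for relative entropy, every late fusion score vector satisfies
\[
N\,E\,\ov(v,z)^2\leq C+C\sum_mI(z;\sigma^{(m)}).
\]
Both overlap bounds now follow from Theorem \ref{t2}.

For the misclustering rate, fix $i$ and condition on $z_{-i}$. The laws of the clusterings under $z_i=1$ and $z_i=2$ have Hellinger affinity $\prod_m(1-H_m^2/2)$. Each factor is at least the affinity for the raw layer. That affinity is at least $c$, because $i$ is isolated with probability at least $c$ under both hypotheses. The product is therefore at least $\exp(-C\sum_mH_m^2)$.

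By Le Cam's inequality, any guess $\tilde z_i$ based on the clusterings and $z_{-i}$ has conditional error probability at least $c\exp(-C\sum_mH_m^2)$. Let $\mathcal E$ be the event that all communities have at least $\alpha_*N/2$ nodes. By Theorem \ref{t2} and Markov's inequality, with probability at least $1/2$ the labels $z_{-i}$ guarantee $\mathcal E$ and give $\sum_mH_m^2\leq CM/n$. Hence
\[
P(\tilde z_i\neq z_i,\ \mathcal E)\geq ce^{-CM/n}.
\]

Given an estimator $\hat z$, let $\tilde z_i=\pi_i(\hat z_i)$, where $\pi_i$ best matches $\hat z$ to $z$ on the nodes other than $i$. On $\mathcal E$, if $r(z,\hat z)<\alpha_*/8$, then every $\pi_i$ equals the best permutation for all $N$ nodes. So throughout $\mathcal E$,
\[
\frac1N\sum_i1\{\tilde z_i\neq z_i\}\leq\frac8{\alpha_*}\,r(z,\hat z).
\]
Taking expectations proves the lower bound in (\ref{rate}).

The same argument applies to the raw layers, using only $H_m^2\leq2$. It gives the lower bound $ce^{-CM}$ for all estimators, whether or not the layers are subcritical. \qed

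\subsection*{Proof of Theorem \ref{t5}}

A layer is unrecoverable when $(a-b)^2\leq2(a+b)$ (Mossel, Neeman and Sly 2015). Otherwise some estimator has expected overlap bounded away from zero (Massouli\'e 2014; Mossel, Neeman and Sly 2018). Part (i) thus follows from Theorem \ref{t3} and from Lemma \ref{l6} with $J=1$. The lower bound in (ii) was just proved.

For the upper bound in (ii), code the labels as $\pm1$, so that $\cR(z,z')=\lambda^2(z^Tz'/N)^2$. Choose $t>1$ such that $B/t$ is still above the threshold, and let $v$ be a successful estimator for $B/t$. In that model,
\[
E\langle\cR\rangle=\lambda^2N^{-2}E\|\Gamma\|_F^2\geq\lambda^2N^{-4}E(v^T\Gamma v)^2\geq c.
\]
Lemma \ref{l1} therefore gives an estimator $\tilde z$ for $B$ with $|z^T\tilde z|\geq cN$, except with exponentially small probability, for each $z\in\cT_\delta$. We may decrease $\delta$ without changing this lower bound.

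Run this estimator on each layer with the nodes in random order, and flip each output sign independently with probability $1/4$. By (\ref{bin}), the resulting rule has cluster size at least $N/6$. Let $\mu_m$ be the difference between the averages of $\sigma^{(m)}$ over the two communities, and let $\bar\sigma^{(m)}$ be its overall average. Except with probability $CMe^{-cN}$, we have $z\in\cT_\delta$ and $|\mu_m|\geq c$ for all $m$.

Condition on $z$ and on the number of positive signs in each community and layer. The $\sigma^{(m)}$ are then independent and uniformly arranged within communities. Let $\epsilon_m$ be the sign of the empirical covariance of $\sigma^{(m)}$ and $\sigma^{(1)}$. By Hoeffding's inequality for sampling without replacement, $\epsilon_m=\mathrm{sign}(\mu_1\mu_m)$ except with probability $Ce^{-cN}$. Set
\[
\hat z_i=\mathrm{sign}\sum_m\epsilon_m\big(\sigma_i^{(m)}-\bar\sigma^{(m)}\big).
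\]
With $\mathrm{sign}(\mu_1\mu_m)$ in place of $\epsilon_m$, the summands are independent and bounded. Their means have the sign of $\mu_1z_i$ and absolute value at least $c$. Hence $E\,r(z,\hat z)\leq e^{-cM}+CMe^{-cN}$, which proves the claim for $M\leq N$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71.
\item Banks, J., Mohanty, S. and Raghavendra, P. (2021). Local statistics, semidefinite programming, and community detection. \emph{SODA}.
\item Brennecke, C., Schertzer, A., Xu, C. and Yau, H.-T. (2022). The two point function of the SK model without external field at high temperature. arXiv:2212.14476.
\item Chen, S., Liu, S. and Ma, Z. (2022). Global and individualized community detection in inhomogeneous multilayer networks. \emph{Ann. Statist.} 50.
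\item Cohen-Addad, V., d'Orsi, T., Lattanzi, S. and Nasser, R. (2024). Multi-view stochastic block models. arXiv:2406.04860.
\item Efthymiou, C. and Zampetakis, K. (2026). On sampling diluted spin-glasses with unbounded interactions. arXiv:2603.22432.
\item El Alaoui, A. and Gaitonde, J. (2022). Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. arXiv preprint.
\item Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97.
\item Han, Q., Xu, K. S. and Airoldi, E. M. (2015). Consistent estimation of dynamic and multi-layer block models. \emph{ICML}.
\item Lancichinetti, A. and Fortunato, S. (2012). Consensus clustering in complex networks. \emph{Sci. Rep.} 2.
\item Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.} 52.
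\item Liskevich, V. A. and Perelmuter, M. A. (1995). Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.} 123.
\item Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
\item Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES} 119.
\item Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
\item Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38.
\item Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
\item Paul, S. and Chen, Y. (2015). Community detection in multi-relational data through restricted multi-layer stochastic blockmodel. arXiv:1506.02699.
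\item Paul, S. and Chen, Y. (2020). Spectral and matrix factorization methods for consistent community detection in multi-layer networks. \emph{Ann. Statist.} 48.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\item Simulated annealing and non-reconstruction for general spin systems on random regular graphs (2026). arXiv:2612.35408.
\item Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
\item Strehl, A. and Ghosh, J. (2002). Cluster ensembles: a knowledge reuse framework for combining multiple partitions. \emph{J. Mach. Learn. Res.} 3.
\item Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44.
\end{list}}

\end{document}
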